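# Sharp Sign Rank Bounds for Inner Product Graph Decoders

Claude

*Autonomous unpublished manuscript*

## Abstract

An inner product decoder connects two nodes when their latent vectors form an acute angle. Lee, Zhang and Kondor showed that it needs at least $(N+1)/2$ dimensions to reconstruct a star on $N$ nodes. In this paper, we show that a linear cost holds far beyond stars. Every graph without isolated nodes needs at least $\sum_i 1/(2\lambda_i+4)$ dimensions, where $\lambda_i$ is the largest adjacency eigenvalue of the neighborhood of node $i$. In particular, every such triangle-free graph needs $N/4$ dimensions. We also prove that every tree needs $(N-1)/3$ dimensions. All three bounds are sharp.

## 1 Introduction

### 1.1 Background

Graph autoencoders assign a latent vector $\mathbf w_i\in\mathbb R^f$ to each of $N$ nodes and recover the edges from the inner products $\langle\mathbf w_i,\mathbf w_j\rangle$ (Kipf & Welling, 2016). They compress a graph only when $f$ is much smaller than $N$, so it matters which graphs admit such an encoding.

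Lee et al. (2024) formalized this question through the *real sign rank* $r(G)$, the least $f$ for which the edges of $G$ can be made exactly the pairs with positive inner product. Their main lower bound is $r\ge (N+1)/2$ for the star on $N\ge3$ nodes. It extends to any graph through its largest induced star.

In this paper, we give a lower bound to which every node contributes. The contribution of a node is small only when its neighbors are densely connected to one another. Consequently, a graph of low rank without isolated nodes must contain many triangles.

Section 1 covers motivation, earlier results and our contributions. Section 2 constructs the extremal graphs, and Section 3 proves the lower bounds. Section 4 compares them with decoders that use a cutoff. Section 5 evaluates the bounds on examples, and Section 6 concludes.

### 1.2 Problem motivation

The star bound is at most about half the maximum degree. It therefore stays constant on paths, grids and chains, although Lee et al. (2024) observe that grids and chains resist reconstruction even in high dimension.

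Independent sets give a partial explanation. Rankin (1955) proved that $\mathbb R^f$ contains at most $2f$ nonzero vectors with pairwise non-positive inner products. Hence $r(G)\ge\alpha(G)/2$ if $G$ has no isolated nodes, where $\alpha$ is the independence number.

However, there are triangle-free graphs with $\alpha=O(\sqrt{N\log N})$ (Kim, 1995), and on these both bounds are far from linear. To treat such graphs we must use all latent vectors at once. The difficulty is that negative inner products are unrestricted, so the Gram matrix can be dense even when the graph is sparse.

### 1.3 Notable related work

The closest results require non-adjacent nodes to be *exactly orthogonal*. Rosenfeld (1991) showed that at most $2f$ nonzero vectors in $\mathbb R^f$ can have an orthogonal pair in every triple. Bilyk et al. (2023) weakened his hypothesis to $\langle\mathbf x,\mathbf y\rangle\langle\mathbf y,\mathbf z\rangle\langle\mathbf z,\mathbf x\rangle\le0$ for every triple. Balla et al. (2020) proved that orthonormal representations of $K_{k+1}$-free graphs need $\Omega(N^{3/(k+1)})$ dimensions, and found sharp linear bounds when a cycle is forbidden. These results do not apply to the sign decoder. An encoding of a triangle-free graph may contain many triples with one positive and two negative inner products.

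For representations by signs or thresholds, counting gives a linear lower bound for most graphs (Reiterman et al., 1989), but certifies no particular graph. The spectral bound of Forster (2002) applies to a given sign matrix but never exceeds $\sqrt N$.

Several of our tools have precedents.

- Traces of cubes appear in Rosenfeld's proof. Cohn et al. (2024, revised version) bound spherical codes using the fact that the cube of a nonnegative matrix has nonnegative trace.
- A one-sided Bessel estimate similar to our (2) is used by Balla (2023).
- Summing reciprocals of local quantities is modeled on the Caro–Wei bound for independent sets.
- Projecting along a leaf is the "orthogonal removal" of minimum semidefinite rank theory (Booth et al., 2008).

### 1.4 Our contributions

Our main result, Theorem 3.5, states that every graph without isolated nodes satisfies
$$r(G)\ \ge\ \sum_{i=1}^N\frac1{2\lambda_i+4}.$$
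Its proof rests on a sharp comparison between a positive semidefinite matrix and its entrywise positive part (Lemma 3.3).

The theorem shows that the least rank of a connected triangle-free graph on $N\ge5$ nodes is exactly $\lceil N/4\rceil$, where stars and independent sets guarantee only order $\sqrt{N\log N}$. It contains the bounds of Rankin, Rosenfeld and Bilyk et al. as special cases. It also gives a sharp bound on the number of false edges in an inexact reconstruction.

By a separate argument, we show that the least rank of a tree on $N\ge5$ nodes is exactly $\lceil(N-1)/3\rceil$. To our knowledge, these results are new. We also record that the star has rank exactly $N-1$. This follows from a classical lemma, and we claim no novelty for its proof.

## 2 Constructing Low Rank Graphs

Graphs are finite and simple, and families of vectors may contain repetitions. As in Lee et al. (2024), diagonal entries are ignored and a zero inner product is a non-edge.

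**Definition 2.1.** Vectors $\mathbf w_1,\dots,\mathbf w_N\in\mathbb R^f$ *decode* to the graph in which distinct nodes $i,j$ are adjacent if and only if $\langle\mathbf w_i,\mathbf w_j\rangle>0$. The *rank* $r(G)$ is the least $f$ for which some family in $\mathbb R^f$ decodes to $G$.

Rank cannot increase on passing to an induced subgraph. A non-isolated node has a nonzero vector, and nonzero vectors can be normalized without changing the decoded graph.

### 2.1 Unions of cliques

Placing nodes on the $2f$ vectors $\pm\mathbf e_1,\dots,\pm\mathbf e_f$ shows that a disjoint union of $2f$ cliques of arbitrary sizes has rank at most $f$. Cliques of size two give a triangle-free graph on $4f$ nodes.

### 2.2 Connected bipartite graphs and paths

The same node count is attained by connected graphs.

**Proposition 2.2.** *For every $N\ge5$, some connected bipartite graph on $N$ nodes has rank at most $\lceil N/4\rceil$.*

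*Proof.* Let $f=\lceil N/4\rceil\ge2$. Extend $\mathbf q_1=\mathbf 1/\sqrt f$ to an orthonormal basis $\mathbf q_1,\dots,\mathbf q_f$. The $4f$ vectors $\pm\mathbf e_i,\pm\mathbf q_j$ decode to a bipartite graph, with one side for each basis.

Here $\mathbf q_1$ is adjacent to every $\mathbf e_i$, and $-\mathbf q_1$ to every $-\mathbf e_i$. For $j\ge2$, each of $\pm\mathbf q_j$ has a positive and a negative coordinate, so it is adjacent to some $\mathbf e_i$ and some $-\mathbf e_k$. The graph is therefore connected. Delete leaves of a spanning tree one at a time until $N$ nodes remain. ∎

For paths we glue small encodings together.

**Lemma 2.3.** *If induced subgraphs $G_1,\dots,G_t$ contain all edges of $G$, then $r(G)\le\sum_s r(G_s)$.*

*Proof.* Extend an optimal encoding of each $G_s$ by zero vectors and concatenate. For an edge, all summands of the inner product are nonnegative and at least one is positive. For a non-edge, all are non-positive. ∎

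**Proposition 2.4.** *The path $P_N$ on $N\ge5$ nodes has rank at most $\lceil(N-1)/3\rceil$.*

*Proof.* The vectors $(\cos\frac{k\pi}4,\sin\frac{k\pi}4)$ for $0\le k\le6$ decode to $P_7$. The columns of
$$\begin{pmatrix}0&1&1&1&0&-1&-1&-1&0&0\\0&-1&0&1&1&1&0&-1&-1&0\\1&1&0&0&0&0&0&0&-1&-1\end{pmatrix}$$
decode to $P_{10}$. Write $f=\lceil(N-1)/3\rceil\ge2$ as a sum of twos and threes, and cut $P_{3f+1}$ accordingly into subpaths with six or nine edges. Lemma 2.3 gives $r(P_N)\le r(P_{3f+1})\le f$. ∎

## 3 Lower Bounds for Graph Rank

*Can the constructions of Section 2 be improved?* We show that they cannot, proceeding from stars to forests and then to arbitrary graphs. The main theorem is proved in full here. Three other proofs are outlined here and completed in the appendices.

**Proposition 3.1.** *The star on $N\ge2$ nodes has rank exactly $N-1$.*

*Proof.* See Appendix A. The leaves have pairwise non-positive inner products and lie in an open half-space, which forces linear independence. ∎

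Other trees can be cheaper than stars, but by a factor of at most three.

**Theorem 3.2.** *A forest with $m$ edges has rank at least $m/3$. In particular, $r(P_N)=\lceil(N-1)/3\rceil$ for $N\ge5$, and no tree on $N$ nodes has smaller rank.*

*Proof.* See Appendix B. We project along the vector of a leaf and split the result into mutually orthogonal blocks. At most two blocks can interact with the leaf, since three would create a triangle. Induction then shows that each dimension accounts for at most three edges. ∎

General graphs have no leaf to remove, so we work with the whole Gram matrix. For a real matrix $\mathbf M$, let $\mathbf M_+$ be the matrix with entries $\max(M_{ij},0)$. The following lemma lets us discard all negative entries at the cost of a constant factor.

**Lemma 3.3.** *Every real symmetric positive semidefinite matrix $\mathbf M$ satisfies*
$$\operatorname{tr}(\mathbf M^3)\le4\operatorname{tr}\big((\mathbf M_+)^3\big).$$

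*Proof.* Let $S_{ij}=|M_{ij}|$. Put $\mathbf X=(\mathbf S+\mathbf M)/2=\mathbf M_+$ and $\mathbf Y=(\mathbf S-\mathbf M)/2$. Expanding both cubes and using cyclicity of the trace gives
$$4\operatorname{tr}(\mathbf X^3)=\operatorname{tr}(\mathbf M^3)+3\operatorname{tr}(\mathbf S\mathbf M\mathbf S)+4\operatorname{tr}(\mathbf Y^3).\tag{1}$$
The matrix $\mathbf S\mathbf M\mathbf S$ is positive semidefinite, and $\mathbf Y$ has nonnegative entries. The last two terms are therefore nonnegative. ∎

The Gram matrix of two opposite unit vectors shows that the constant $4$ is optimal.

Unlike $\mathbf M$, its positive part vanishes on non-edges, so it can be estimated one neighborhood at a time. Fix unit vectors $\mathbf w_1,\dots,\mathbf w_N$ with Gram matrix $\mathbf M$, and put $\mathbf X=\mathbf M_+$. Let $\Gamma_i$ be the set of neighbors of $i$ in the decoded graph. Let $\beta_i$ be the largest eigenvalue of the principal submatrix $\mathbf X[\Gamma_i]$, with $\beta_i=0$ if $\Gamma_i$ is empty.

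**Lemma 3.4.** *For every node $i$, we have $(\mathbf X^3)_{ii}\le(1+\beta_i)^2$.*

*Proof.* If $\Gamma_i$ is empty, both sides equal $1$. Otherwise let $\mathbf p=(M_{ij})_{j\in\Gamma_i}$, which has positive entries, and let $\mathbf y=\sum_{j\in\Gamma_i}p_j\mathbf w_j$. By Cauchy–Schwarz and the entrywise inequality $\mathbf M\le\mathbf X$,
$$\|\mathbf p\|^4=\langle\mathbf w_i,\mathbf y\rangle^2\le\|\mathbf y\|^2=\mathbf p^\top\mathbf M[\Gamma_i]\mathbf p\le\mathbf p^\top\mathbf X[\Gamma_i]\mathbf p\le\beta_i\|\mathbf p\|^2.\tag{2}$$
Thus $\|\mathbf p\|^2\le\beta_i$. Row $i$ of $\mathbf X$ equals $1$ at $i$, equals $\mathbf p$ on $\Gamma_i$, and vanishes elsewhere. Hence
$$(\mathbf X^3)_{ii}=1+2\|\mathbf p\|^2+\mathbf p^\top\mathbf X[\Gamma_i]\mathbf p\le1+2\beta_i+\beta_i^2.\qquad∎$$

For a graph $G$, let $\lambda_i$ be the largest adjacency eigenvalue of the subgraph induced on the neighbors of $i$, with $\lambda_i=-1$ if $i$ is isolated. Define
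$$\Phi(G)=\sum_{i=1}^N\frac1{2\lambda_i+4}.$$
The two lemmas combine to give our main theorem.

**Theorem 3.5.** *If nonzero vectors in $\mathbb R^f$ decode to $G$, then $f\ge\Phi(G)$. In particular, every graph without isolated nodes satisfies*
$$r(G)\ge\Phi(G).$$
*Equality holds for every disjoint union of an even number of cliques with at least two nodes each.*

*Proof.* Normalize the vectors and keep the notation above. Put
$$a_i=\frac1{1+\beta_i},\qquad s=\sum_i a_i,\qquad\mathbf D=\operatorname{diag}(\sqrt{a_1},\dots,\sqrt{a_N}).$$
The matrix $\mathbf{DMD}$ is positive semidefinite, has trace $s$, and has at most $f$ nonzero eigenvalues. Its entrywise positive part is $\mathbf{DXD}$. Hölder's inequality and Lemma 3.3 give
$$\frac{s^3}{f^2}\le\operatorname{tr}\big((\mathbf{DMD})^3\big)\le4\sum_{i,j,k}a_ia_ja_k\,X_{ij}X_{jk}X_{ki}.$$
The entries of $\mathbf X$ are nonnegative, and $a_ia_ja_k\le(a_i^3+a_j^3+a_k^3)/3$. By cyclic symmetry and Lemma 3.4, the last sum is at most
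$$\sum_i a_i^3(\mathbf X^3)_{ii}\le\sum_i a_i=s.$$
Therefore $s^3\le4f^2s$, that is,
$$\sum_{i=1}^N\frac1{1+\beta_i}\le2f.\tag{3}$$

Let $\mathbf A$ be the adjacency matrix of $G$. Entrywise, $0\le\mathbf X[\Gamma_i]\le\mathbf I+\mathbf A[\Gamma_i]$. The largest eigenvalue of a nonnegative symmetric matrix is monotone in its entries, so $\beta_i\le1+\lambda_i$. By our conventions this also holds for isolated nodes. Substituting in (3) gives $\Phi(G)\le f$.

Finally, a node in a clique component of size $n$ has $\lambda_i=n-2$, so the component contributes $1/2$ to $\Phi$. Section 2.1 supplies the matching encoding. ∎

**Remark 3.6.** In a triangle-free graph, $\lambda_i\le0$ for all $i$. Thus *a family of nonzero vectors in $\mathbb R^f$ with no three pairwise acute has at most $4f$ members.* For an edgeless graph, the theorem gives Rankin's bound $2f$.

To recover the bounds of Rosenfeld and Bilyk et al., take $n$ nonzero vectors whose triple products are all non-positive, and adjoin their negatives. Triple products are unchanged by sign flips, and a vector is never acute to its negative. So no three of the $2n$ vectors are pairwise acute, and $n\le2f$.

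The theorem can be restated in terms of triangle counts.

**Corollary 3.7.** *Let $G$ have $N$ nodes, none of them isolated.*

1. *If $G$ is triangle-free, then $r(G)\ge\lceil N/4\rceil$. For every $N\ge5$, a connected graph attains this value.*
2. *If each edge lies in at most $b$ triangles, then $r(G)\ge N/(2b+4)$.*
3. *If $G$ has $T$ triangles, then*
$$r(G)\ge\frac N{3+\sqrt{1+24T/N}}.$$

*Parts 2 and 3 are equalities for $2f$ disjoint copies of $K_{b+2}$.*

*Proof.* In part 2, each neighborhood has maximum degree at most $b$, so $\lambda_i\le b$. Part 1 is the case $b=0$, together with Proposition 2.2.

For part 3, let $t_i$ be the number of edges inside $\Gamma_i$, so that $\sum_it_i=3T$. A graph with $t$ edges has largest eigenvalue at most $(\sqrt{1+8t}-1)/2$ (Stanley, 1987). Hence $\Phi(G)\ge\sum_i(3+\sqrt{1+8t_i})^{-1}$. The summand is the reciprocal of a positive concave function of $t_i$, so it is convex, and Jensen's inequality gives the claim.

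For $2f$ copies of $K_{b+2}$, we have $N=f(2b+4)$ and $1+24T/N=(2b+1)^2$, so both bounds equal $f$. ∎

A polynomial bound holds however many triangles there are, provided that large cliques are absent. For even $k$, its exponent matches the one obtained by Balla et al. (2020) under exact orthogonality.

**Theorem 3.8.** *Let $k\ge2$ be even. If $G$ has $N$ nodes, none isolated, and contains no $K_{k+1}$, then $r(G)\ge\frac16N^{3/(k+1)}$.*

*Proof.* See Appendix C. We bound $\beta_i$ by induction, applying (3) and Lemma 3.3 inside the common neighborhood of an edge. ∎

Tolerating a few errors does not remove the obstruction. Call a decoded edge *false* if it is not an edge of the target graph.

**Corollary 3.9.** *Every assignment of nonzero vectors in $\mathbb R^f$ to the $N$ nodes of a triangle-free graph produces at least*
$$\frac{N^2}{8f}-\frac N2$$
*false edges. Whenever $4f$ divides $N$, some graph and assignment attain this number with no other errors.*

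*Proof.* A set of nodes containing no false edge decodes to a subgraph of the target. By Remark 3.6, it has at most $4f$ members. The graph of false edges thus has independence number at most $4f$. By Turán's theorem, it has at least $\frac N2(\frac N{4f}-1)$ edges.

For equality, let $N=4fn$ and take $2f$ disjoint copies of $K_{n,n}$. Place each copy on its own vector $\pm\mathbf e_i$. All true edges are recovered, and there are $4f\binom n2=\frac N2(n-1)$ false ones. ∎

Restricting an encoding to induced subgraphs gives the following strengthening of the induced star bound of Lee et al. (2024).

**Corollary 3.10.** *Let $G$ have no isolated nodes. Suppose it contains an induced star with $\ell$ leaves, an induced forest with $m$ edges, and an induced subgraph $H$. Then*
$$r(G)\ge\max\{\ell,\ m/3,\ \Phi(H)\}.$$

## 4 Comparison with Cutoff Decoders

Lee et al. (2024) propose connecting $i$ and $j$ when their inner product exceeds a cutoff $c>0$. Let $\rho(G)$ be the least dimension in which this decoder reconstructs $G$.

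Kang et al. (2011) proved that every planar graph has vectors in $\mathbb R^4$ whose inner products are at least $1$ exactly on the edges. Taking $c$ slightly below $1$ gives $\rho(G)\le4$. By Corollary 3.7, a single cutoff therefore reduces the dimension from at least $N/4$ to at most $4$ for every triangle-free planar graph without isolated nodes.

Conversely, a cutoff can be simulated with extra coordinates.

**Proposition 4.1.** *If the nodes of $G$ can be partitioned into $\kappa$ cliques, then $r(G)\le\rho(G)+\kappa-1$.*

*Proof.* Let the vectors $\mathbf u_i\in\mathbb R^{\rho(G)}$ encode $G$ with cutoff $c$. The $\kappa\times\kappa$ matrix $c(\kappa\mathbf I-\mathbf{11}^\top)$ is positive semidefinite of rank $\kappa-1$, so it is the Gram matrix of some $\mathbf s_1,\dots,\mathbf s_\kappa\in\mathbb R^{\kappa-1}$. Give node $i$ in clique $t$ the vector $(\mathbf u_i,\mathbf s_t)$.

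For nodes in different cliques, the new inner product is $\langle\mathbf u_i,\mathbf u_j\rangle-c$, which has the correct sign. Within a clique, it is $\langle\mathbf u_i,\mathbf u_j\rangle+c(\kappa-1)>0$. ∎

In particular, a triangle-free planar graph with a perfect matching has rank between $N/4$ and $N/2+3$.

## 5 Examples and Benchmarks

The table compares proved bounds and involves no training runs. The grid and the chain are modeled on benchmarks of Lee et al. (2024). We take the chain to be $140$ disjoint $6$-cycles joined in a row by single edges.

| Graph | Lee et al. | Rankin | This paper |
|---|---|---|---|
| Star, $N\ge3$ | $\lceil(N+1)/2\rceil$ | $\lceil(N-1)/2\rceil$ | $r=N-1$ |
| Path, $N\ge5$ | $2$ | $\lceil N/4\rceil$ | $r=\lceil(N-1)/3\rceil$ |
| $27\times27$ grid | $3$ | $183$ | $183\le r\le368$ |
| Chain | $3$ | $210$ | $233\le r\le423$ |
| Kim's graphs, isolated nodes removed | $O(\sqrt{N\log N})$ | $O(\sqrt{N\log N})$ | $r\ge N/4$ |
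| $G(N,N^{-\gamma})$, fixed $\frac12<\gamma<1$ | $O(N^{1-\gamma})$ | $O(N^\gamma\log N)$ | $r=\Omega(N)$ |

The upper bounds for the grid and chain come from Proposition 4.1 with $\kappa=365$ and $\kappa=420$. On bipartite graphs, the bound $N/4$ already follows from Rankin's theorem, so the lower bound for the grid is not new. For the chain, delete from each cycle one node that meets no joining edge. This leaves an induced tree with $699$ edges, and Theorem 3.2 applies.

The last row holds with probability tending to $1$. For $b=\lfloor2/(2\gamma-1)\rfloor$, the probability that some pair has $b+1$ common neighbors is at most $N^{2-(2\gamma-1)(b+1)}=o(1)$. The probability of an isolated node is at most $N(1-N^{-\gamma})^{N-1}=o(1)$. Corollary 3.7 then gives $r\ge N/(2b+4)$.

## 6 Conclusion

We have shown that the inner product decoder needs linear dimension on every graph that has no isolated nodes and a bounded average number of triangles per node. For $N\ge5$, the minimum rank is $N-1$ for stars, $\lceil(N-1)/3\rceil$ for trees, and $\lceil N/4\rceil$ for connected triangle-free graphs. We leave two questions open: the asymptotic rank of the square grid, and whether $1+\lambda_i$ in Theorem 3.5 can be replaced by the chromatic number of the neighborhood of $i$.

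## Appendix A: The Rank of a Star

*Proof of Proposition 3.1.* The argument is standard in the theory of root systems (Humphreys, 1972, §10.1). Let $\mathbf z$ represent the center. A linear dependence among the leaves can be written as
$$\mathbf y=\sum_{i\in I}c_i\mathbf w_i=\sum_{j\in J}c_j\mathbf w_j,$$
where $I,J$ are disjoint and all coefficients are positive. Then
$$\|\mathbf y\|^2=\sum_{i\in I,\,j\in J}c_ic_j\langle\mathbf w_i,\mathbf w_j\rangle\le0,$$
so $\mathbf y=\mathbf 0$. Every leaf has positive inner product with $\mathbf z$, so $\langle\mathbf y,\mathbf z\rangle=0$ forces $I=J=\varnothing$. The leaves are thus linearly independent, and $r\ge N-1$.

For the upper bound, place the leaves at $\mathbf e_1,\dots,\mathbf e_{N-1}$ and the center at their sum. ∎

## Appendix B: Lower Bound for Forests

Call a nonempty family of vectors *indecomposable* if it cannot be split into two nonempty, mutually orthogonal subfamilies. Every family splits into indecomposable *blocks*, namely the components of its non-orthogonality graph. The spans of different blocks are orthogonal. Each zero vector forms a block by itself.

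**Lemma B.1.** *If an indecomposable family $(\mathbf w_i)_{i\in V}$ spans a space of dimension $d$ and decodes to a forest, then $|V|\le3d+1$.*

*Proof.* We use induction on $d$. If $d=0$, the family is a single zero vector. Let $d\ge1$, so that all vectors are nonzero.

Choose a node $v$ of degree at most one and put $\mathbf e=\mathbf w_v/\|\mathbf w_v\|$. Let $R$ be the set of nodes other than $v$ that are not adjacent to $v$. Then $|V|\le|R|+2$. For $i\in R$, write
$$\mathbf w_i=\mathbf y_i-h_i\mathbf e,\qquad\mathbf y_i\perp\mathbf e,\quad h_i\ge0.$$
For $i,j\in R$, we have
$$\langle\mathbf w_i,\mathbf w_j\rangle=\langle\mathbf y_i,\mathbf y_j\rangle+h_ih_j.\tag{4}$$
Hence $(\mathbf y_i)_{i\in R}$ decodes to a subgraph of the forest. Split this family into blocks $B$, with spans $L_B$ of dimensions $d_B$. These spans are orthogonal to one another and to $\mathbf e$, so $\sum_Bd_B\le d-1$. By induction, $|B|\le3d_B+1$ for every block.

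Call $B$ *tilted* if $h_i>0$ for some $i\in B$. If three blocks were tilted, we could choose such a node from each, and by (4) these nodes would form a triangle. So at most two blocks are tilted.

Now let $B$ be a block that is not tilted. For $i\in B$ we have $\mathbf w_i=\mathbf y_i$. These vectors are orthogonal to $\mathbf w_v$ and, by (4), to every $\mathbf w_j$ with $j\in R\setminus B$. Since the original family is indecomposable, $v$ must have a neighbor $u$, and $\mathbf w_u$ is not orthogonal to $L_B$.

Let $\mathbf z$ be the orthogonal projection of $\mathbf w_u$ onto $L_B$. Then $\langle\mathbf z,\mathbf w_i\rangle=\langle\mathbf w_u,\mathbf w_i\rangle$ for $i\in B$. Adjoining $\mathbf z$ to $(\mathbf w_i)_{i\in B}$ therefore gives an indecomposable family that spans $L_B$ and decodes to the induced forest on $B\cup\{u\}$. By induction, $|B|+1\le3d_B+1$.

Thus $|B|\le3d_B$ for every block that is not tilted, and
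$$|V|\le2+\sum_B|B|\le2+3(d-1)+2=3d+1.\qquad∎$$

*Proof of Theorem 3.2.* Split an encoding of the forest in $\mathbb R^f$ into blocks $B$ of dimensions $d_B$. Each edge lies within a block. A block induces a forest, so by Lemma B.1 it contains at most $|B|-1\le3d_B$ edges. Summing gives $m\le3\sum_Bd_B\le3f$. Proposition 2.4 gives equality in the rounded bound for paths. ∎

## Appendix C: Lower Bound for Graphs without Large Cliques

*Proof of Theorem 3.8.* Fix $f\ge1$, and put $q=(2f)^{1/3}$ and $c_k=2^{k/2}q^{k-2}$. A *$k$-family* is a family of unit vectors in $\mathbb R^f$ whose decoded graph contains no $K_{k+1}$. The neighbors of any node in a $k$-family form a $(k-1)$-family.

We claim that for even $k\ge2$, every node of a $k$-family satisfies $1+\beta_i\le c_k$. For $k=2$, the matrix $\mathbf X[\Gamma_i]$ is empty or an identity matrix, so $1+\beta_i\le2=c_2$.

Assume the claim for $k$. By (3) and Lemmas 3.3 and 3.4, a $k$-family with $n\ge1$ members and Gram matrix $\mathbf M$ satisfies
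$$n\le q^3c_k,\qquad\lambda_{\max}(\mathbf M)^3\le\operatorname{tr}(\mathbf M^3)\le4nc_k^2\le4q^3c_k^3.\tag{5}$$

Consider a non-isolated node $j$ of a $(k+1)$-family, and let $\mathbf p$ list its inner products with its neighbors. These neighbors form a $k$-family. By (2) and (5),
$$|\Gamma_j|\le q^3c_k,\qquad\|\mathbf p\|^2\le\lambda_{\max}(\mathbf M[\Gamma_j])\le4^{1/3}qc_k.$$
Row $j$ of the positive part of the Gram matrix therefore has sum at most
$$1+\sqrt{|\Gamma_j|}\,\|\mathbf p\|\le1+2^{1/3}q^2c_k.$$
Rows of isolated nodes have sum $1$. The largest eigenvalue of a nonnegative matrix is at most its largest row sum, so it obeys the same bound.

In a $(k+2)$-family, every neighborhood is a $(k+1)$-family. Hence
$$1+\beta_i\le2+2^{1/3}q^2c_k\le2q^2c_k=c_{k+2},$$
where the second inequality uses $q^2c_k\ge2^{5/3}$ and $(2-2^{1/3})2^{5/3}>2$. This proves the claim.

Finally, a normalized encoding of $G$ in $\mathbb R^f$ is a $k$-family. By (5), $N\le2^{k/2}q^{k+1}\le(\sqrt2\,q)^{k+1}$. Therefore $N^{3/(k+1)}\le2^{5/2}f<6f$. ∎
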